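\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\setC}{\mathcal C}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Sharp Simultaneous Guarantees for Pareto Optimal Solutions in the Max-algebraic Analytic Hierarchy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benek Gursoy, Mason and Sergeev~\cite{BMS} proved that pairwise comparisons of $n$ alternatives under $m$ criteria always admit a weight vector that is both min-max optimal and Pareto optimal. We strengthen this theorem in two ways. First, the vector can be chosen so that, for every $j$, its $j$th smallest error lies below the min-max value by at least $1/\gamma$ of the best margin that any min-max solution achieves. The optimal factor is $\gamma=\ee\ln n+O(1)$, uniformly in $m$, whereas the lexicographic max-ordering solution can require $\gamma=n-1$. Second, for $z<m/2$, one Pareto optimal vector is min-max optimal up to the exponent $3-2/\min\{n,z+1\}$ for every subfamily left after discarding at most $z$ criteria. The case $z=0$ is the original theorem, and the exponent is best possible for all $n\ge2$ and $1\le z<m/2$.
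\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's analytic hierarchy process (AHP)~\cite{Saaty}, $n$ alternatives are ranked from pairwise judgements made under $m$ criteria. The judgements under one criterion form a positive matrix $A$ with $a_{ij}a_{ji}=1$ for all $i,j$, known as a \emph{symmetrically reciprocal} matrix (\emph{SR}-matrix). One looks for a positive weight vector $x$ whose ratios $x_i/x_j$ are close to the entries $a_{ij}$. Elsner and van den Driessche~\cite{ED1,ED2} measured the discrepancy by
\begin{equation}
\label{eq:err}
e_A(x)=\max_{1\le i,j\le n}a_{ij}x_j/x_i,
\end{equation}
which exceeds the largest relative error by $1$, and they minimised it by means of max algebra.

A family $\Psi=(A_1,\dots,A_m)$ of \emph{SR}-matrices gives $m$ such functions. Benek Gursoy, Mason and Sergeev~\cite{BMS} studied three notions of solution for this problem. A \emph{globally optimal} vector minimises all the functions at once, and need not exist. The \emph{min-max optimal} vectors minimise the largest of them, and the optimal value is the max-algebraic generalised spectral radius $\hmu(\Psi)$. The third notion is \emph{Pareto optimality}. Their main existence theorem \cite[Corollary 5.2]{BMS} says that some min-max optimal vector is also Pareto optimal. These two properties can leave a wide choice, as the following example shows.

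\begin{example}
\label{ex:intro}
Take four alternatives and five criteria. For $k=1,2,3$, let $A_k$ have the entry $4$ in position $(k+1,k)$, the entry $1/4$ in position $(k,k+1)$, and $1$ elsewhere. Let
$$
A_4=\begin{bmatrix}1&1/4&1&2\\4&1&1/4&1\\1&4&1&1/4\\1/2&1&4&1\end{bmatrix},\qquad
A_5=\begin{bmatrix}1&1&1&1/8\\1&1&1&1\\1&1&1&1\\8&1&1&1\end{bmatrix}.
$$
By Lemma~\ref{lem:simplex} below, $\hmu(\Psi)=4$, and the min-max optimal vectors are those with $x_1\le x_2\le x_3\le x_4=2x_1$. Their first three errors are $4x_k/x_{k+1}$, with constant product, so all of them are Pareto optimal. The vector $(1,2,2,2)$ brings one error down to $2$ and leaves the rest at $4$. The vector $(1,2^{1/3},2^{2/3},2)$ lowers three errors, but none of them below $3.17$.
\end{example}

Later work has mainly described and computed solution sets. Krivulin and Sergeev~\cite{KS} solved the weighted min-max problem and singled out its most and least differentiating solutions; see~\cite{Kr26} for a recent account. Krivulin found all Pareto optimal solutions for two criteria~\cite{Kr20}. He also obtained the lexicographic and lexicographic max-ordering solutions for any number of criteria~\cite{Kr24}. The last of these is a canonical choice of a vector that is both min-max and Pareto optimal.

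We ask how much more can be guaranteed of a single vector. Write $e_{(1)}(x)\le\dots\le e_{(m)}(x)$ for the errors of $x$ in increasing order. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:order}) provides a min-max optimal and Pareto optimal $x$ such that
\begin{equation}
\label{eq:order}
\log\frac{\hmu(\Psi)}{e_{(j)}(x)}\ \ge\ \frac1\gamma\,\log\frac{\hmu(\Psi)}{e_{(j)}(y)}
\qquad\text{for all $j$ and all min-max optimal $y$,}
\end{equation}
where $\gamma=\ee\ln n+\ee+1$ and $\ee$ is Euler's number. The factor depends neither on the number of criteria nor on the entries. It cannot be lowered to $\ee\ln n-7$, even for judgements on Saaty's scale from $1/9$ to $9$ (Theorem~\ref{thm:lower}). In comparison, the lexicographic max-ordering solution can require $\gamma=n-1$, and the weighted-sum solution of~\cite{BMS} can violate~\eqref{eq:order} for every $\gamma$. The theorem also allows weighted criteria and $d\le n$ decision makers with different weights. The optimal factor is then $\ee\,d\ln(n/d)+O(d)$.

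Our second result concerns the case in which up to $z$ of the criteria may be discarded after the vector has been chosen. We determine exactly how close one Pareto optimal vector can come to the generalised spectral radii of all the resulting subfamilies (Theorems~\ref{thm:robust} and~\ref{thm:robustlower}).

Some of the ideas come from other areas. Approximating all feasible solutions at once, coordinate by coordinate after sorting, is the fairness notion studied by Kumar and Kleinberg~\cite{KK}. Combining optimal solutions over a geometric sequence of scales is a standard device in that literature; see also~\cite{GM}. Logarithmic guarantees are known there for bandwidth allocation. For instance, the bound of Cho and Goel~\cite{CG} for symmetric concave utilities is logarithmic in the largest of the number of users, the number of links and the ratio of capacities. In our problem the users correspond to criteria, and all three quantities are unbounded for fixed $n$. The new points are the bound in terms of $n$ alone and its sharpness up to an additive constant. The second result starts from the familiar argument that two intersecting majorities give a factor $3$, used for example in~\cite{HSab}. Our contribution there is the exact exponent.

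\section{Notation and Mathematical Background}
\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. The symbol $\log$ denotes the logarithm to base $2$, and $\ln$ the natural logarithm. Weight vectors $x,y$ are always positive, and inequalities between vectors are read entrywise. The operations of max algebra are $a\oplus b=\max(a,b)$ and $a\otimes b=ab$, extended to matrices as usual~\cite{But}. The digraph of a nonnegative matrix $A$ has an edge $(i,j)$ when $a_{ij}>0$. The largest geometric mean of the entries along a cycle is denoted by $\mu(A)$, with $\mu(A)=0$ if there are no cycles.

Throughout, $\Psi=(A_1,\dots,A_m)$ is a family of nonzero nonnegative $n\times n$ matrices, with repetitions allowed. We put
$$S=A_1\oplus\dots\oplus A_m,\qquad f_k(x)=\log e_{A_k}(x),\qquad f=(f_1,\dots,f_m).$$
A vector $x$ is \emph{Pareto optimal} if $f(y)\le f(x)$ implies $f(y)=f(x)$ for every positive $y$. The generalised spectral radius is
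$$\hmu(\Psi)=\limsup_{p\to\infty}\ \max_{k_1,\dots,k_p}\mu(A_{k_1}\otimes\dots\otimes A_{k_p})^{1/p}.$$
We need the following known facts; see \cite[Propositions 2.1 and 4.1, Theorem 2.1]{BMS} and the references given there.

\begin{proposition}
\label{pro:known}
\begin{itemize}
\item[(i)] A nonnegative matrix $A$ admits a positive $x$ with $e_A(x)\le1$ if and only if $\mu(A)\le1$.
\item[(ii)] $\hmu(\Psi)=\mu(S)$. If this number is positive, then it equals $\min_x\max_k e_{A_k}(x)$.
\end{itemize}
\end{proposition}

The set of minimisers in (ii) is denoted by $\setC_\Psi$.

A \emph{labelled cycle} $\Gamma$ of length $\ell$ consists of distinct nodes $i_1,\dots,i_\ell$ and labels $k_1,\dots,k_\ell\in[m]$ such that $(A_{k_j})_{i_ji_{j+1}}>0$ for each $j$, where $i_{\ell+1}=i_1$. Thus $1\le\ell\le n$, and labels may repeat. Its weight is
$$w(\Gamma)=\sum_{j=1}^{\ell}\log (A_{k_j})_{i_ji_{j+1}}.$$
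The next lemma is a form of the cycle condition for simultaneous diagonal scaling~\cite{HS}. The same reduction underlies the two-criteria solution in~\cite{Kr20}.

\begin{lemma}
\label{lem:cycle}
Let $t\in\RR^m$. There is a positive $x$ with $f(x)\le t$ if and only if
\begin{equation}
\label{eq:cycle}
w(\Gamma)\le\sum_{j=1}^{\ell}t_{k_j}\quad\text{for every labelled cycle }\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Put $A=\bigoplus_k2^{-t_k}A_k$. The inequality $f(x)\le t$ says that $e_A(x)\le1$, and \eqref{eq:cycle} says that $\mu(A)\le1$. Apply Proposition~\ref{pro:known}(i).
\end{proof}

Call $\Psi$ \emph{admissible} if every $k\in[m]$ is a label of some labelled cycle. In that case $\hmu(\Psi)>0$. Every family of \emph{SR}-matrices is admissible. By the next lemma, no weaker hypothesis can yield a Pareto optimal vector.

\begin{lemma}
\label{lem:pareto}
If $\Psi$ is admissible, then for every $y$ there is a Pareto optimal $x$ with $f(x)\le f(y)$. Otherwise there is no Pareto optimal vector.
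\end{lemma}
\begin{proof}
Let $T$ be the set of all $t\le f(y)$ satisfying~\eqref{eq:cycle}. It is closed and contains $f(y)$. For $t\in T$ and a labelled cycle $\Gamma$, the nonnegative numbers $f_{k_j}(y)-t_{k_j}$ sum to at most $\sum_jf_{k_j}(y)-w(\Gamma)$. Hence $T$ is compact when $\Psi$ is admissible. Choose $t\in T$ with the least coordinate sum, and choose $x$ with $f(x)\le t$. Every $x'$ with $f(x')\le t$ has $f(x')\in T$, and so $f(x')=t$. Thus $x$ is Pareto optimal.

If $k$ is never a label, then lowering the $k$th coordinate of $f(y)$ preserves~\eqref{eq:cycle}. By Lemma~\ref{lem:cycle}, $y$ is not Pareto optimal.
\end{proof}

\section{Approximate Global Optimality}
\label{sec:global}

It is convenient to give each criterion its own tolerance $r_k>0$. Let
$$\setC_r=\{x\mid e_{A_k}(x)\le r_k\text{ for all }k\}.$$
The principal case is $r_k=\hmu(\Psi)$ for all $k$, which gives $\setC_r=\setC_\Psi$. These tolerances are understood whenever we speak of $\setC_\Psi$. For $x\in\setC_r$ and $t>0$, put
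$$g_k(x)=\log r_k-f_k(x)\ge0,\qquad M_t(x)=\{k\mid g_k(x)\ge t\}.$$
We call $g_k(x)$ the \emph{margin} of criterion $k$. So $M_t(x)$ consists of the criteria whose tolerance $x$ would still meet if the entries of their matrices grew by factors of up to $2^t$.

An \emph{importance function} is a real function $\nu$ on the subsets of $[m]$ with $\nu(K)\le\nu(K')$ whenever $K\subseteq K'$. The main examples are the cardinality $|K|$ and the sum $\sum_{k\in K}\omega_k$, where the $\omega_k\ge0$ are the criteria weights of the AHP.

\begin{definition}
\label{def:global}
Let $\gamma>0$. A vector $x\in\setC_r$ is \emph{$\gamma$-global} for $\nu$ if
$$\nu\big(M_{t/\gamma}(x)\big)\ge\nu\big(M_t(y)\big)\quad\text{for all }y\in\setC_r\text{ and all }t>0.$$
\end{definition}

If $\setC_r$ is nonempty and a globally optimal vector exists, then that vector is $1$-global for every $\nu$. We first prove an existence theorem for general nonnegative matrices. We then show that its factor is already needed for \emph{SR}-matrices.

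\subsection{Families of Nonnegative Matrices}

\begin{theorem}
\label{thm:main}
Let $\Psi$ be admissible and let $\setC_r$ be nonempty. Let $\nu_1,\dots,\nu_d$ be importance functions, where $1\le d\le n$, and put
$$\gamma=d\left(\ee\ln\frac nd+\ee+1\right).$$
Then $\setC_r$ contains a Pareto optimal vector that is $\gamma$-global for each of $\nu_1,\dots,\nu_d$.
\end{theorem}
\begin{proof}
For a labelled cycle $\Gamma$, put $c(\Gamma)=\sum_j\log r_{k_j}-w(\Gamma)$. By Lemma~\ref{lem:cycle},
\begin{equation}
\label{eq:budget}
0\le\sum_{j=1}^{\ell}g_{k_j}(y)\le c(\Gamma)\quad\text{for all }y\in\setC_r.
\end{equation}
For each $q\in[d]$ and each integer $i$, let $K_{q,i}$ maximise $\nu_q$ among the finitely many sets $M_{\ee^i}(y)$ with $y\in\setC_r$. Put $K_i=\bigcup_qK_{q,i}$. Since margins are nonnegative, \eqref{eq:budget} has two consequences for every $\Gamma$:
\begin{itemize}
\item[(a)] at most $d\,c(\Gamma)\ee^{-i}$ positions $j$ have $k_j\in K_i$;
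\item[(b)] no position has $k_j\in K_i$ if $\ee^i>c(\Gamma)$.
\end{itemize}
By (b) and admissibility, $K_i$ is empty for all large $i$. We may therefore define
$$u_k=\max\{\ee^i\mid k\in K_i\},$$
with $u_k=0$ if $k$ lies in no $K_i$. We claim that every labelled cycle satisfies
\begin{equation}
\label{eq:claim}
\sum_{j=1}^{\ell}u_{k_j}\le\frac{\gamma}{\ee}\,c(\Gamma).
\end{equation}

Write $c=c(\Gamma)$. By (b), each term on the left is at most $c$, which settles the case $c=0$. Suppose that $c>0$, and let $H=\lceil\ln(n/d)\rceil=\ln(n/d)+\theta$, where $0\le\theta<1$. The interval $(c\,\ee^{-H},c]$ contains exactly $H$ integer powers of $\ee$. By (a), the terms equal to any one of these powers sum to at most $dc$. There are at most $n$ other terms, and each is at most $c\,\ee^{-H}$. Hence
$$\sum_ju_{k_j}\le dcH+nc\,\ee^{-H}
=dc\left(\ln\frac nd+\theta+\ee^{-\theta}\right)
\le dc\left(\ln\frac nd+1+\frac1\ee\right),$$
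which is~\eqref{eq:claim}.

By~\eqref{eq:claim}, the numbers $t_k=\log r_k-\ee u_k/\gamma$ satisfy~\eqref{eq:cycle}. Lemmas~\ref{lem:cycle} and~\ref{lem:pareto} give a Pareto optimal $x$ with $f_k(x)\le t_k$ for all $k$. Thus $x\in\setC_r$ and $g_k(x)\ge\ee u_k/\gamma$.

Finally, let $q\in[d]$, $y\in\setC_r$ and $t>0$, and choose $i$ with $\ee^i\le t<\ee^{i+1}$. Every $k\in K_{q,i}$ has $g_k(x)\ge\ee^{i+1}/\gamma>t/\gamma$. Therefore
$$\nu_q\big(M_{t/\gamma}(x)\big)\ge\nu_q(K_{q,i})\ge\nu_q\big(M_{\ee^i}(y)\big)\ge\nu_q\big(M_t(y)\big),$$
as required.
\end{proof}

We can now deduce the strengthening of \cite[Corollary 5.2]{BMS} described in the Introduction.

\begin{corollary}
\label{cor:order}
Let $\Psi$ be admissible and let $\gamma=\ee\ln n+\ee+1$. There is a Pareto optimal $x\in\setC_\Psi$ satisfying~\eqref{eq:order}. It also satisfies
$$\hmu(\Psi)-e_{(j)}(x)\ge\frac1\gamma\big(\hmu(\Psi)-e_{(j)}(y)\big)\quad\text{for all }j\in[m],\ y\in\setC_\Psi.$$
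\end{corollary}
\begin{proof}
We have $|M_t(y)|\ge j$ exactly when $\log(\hmu(\Psi)/e_{(j)}(y))\ge t$. So \eqref{eq:order} holds if and only if $x$ is $\gamma$-global for cardinality, and Theorem~\ref{thm:main} applies with $d=1$. Now rewrite~\eqref{eq:order} as $e_{(j)}(x)\le\hmu(\Psi)^{1-1/\gamma}e_{(j)}(y)^{1/\gamma}$. The last assertion follows from the weighted arithmetic-geometric mean inequality.
\end{proof}

\subsection{\emph{SR}-matrices and the Best Possible Factor}

For \emph{SR}-matrices, a standard application of Helly's theorem gives a factor that does not depend on $d$. When $d=1$, it is smaller than the factor in Theorem~\ref{thm:main} only for $n\le11$.

\begin{proposition}
\label{pro:helly}
Let $\Psi$ consist of \emph{SR}-matrices, with $n\ge2$. Some Pareto optimal $x\in\setC_\Psi$ is $(n-1)$-global for every importance function.
\end{proposition}
\begin{proof}
Let $Q=\{\log x\mid x\in\setC_\Psi,\ x_1=1\}$. This set is convex, and it is compact because $S$ is positive. Since $s_{ii}=1$ and $s_{12}s_{21}\ge1$, some cycle of length at least $2$ attains $\mu(S)$. For $x\in\setC_\Psi$, the inequalities $s_{ij}x_j/x_i\le\mu(S)$ must all be equalities along this cycle. Hence $\dim Q\le n-2$.

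Each $g_k$ is a nonnegative continuous concave function of $\log x\in Q$. Let $\beta_k$ be its maximum, and let $Q_k\subseteq Q$ be the convex set on which $g_k\ge\beta_k/(n-1)$. Any $n-1$ or fewer of the sets $Q_k$ contain the average of the corresponding maximisers. By Helly's theorem, all the $Q_k$ have a common point. Lemma~\ref{lem:pareto} then gives a Pareto optimal $x\in\setC_\Psi$ with $g_k(x)\ge\beta_k/(n-1)$ for all $k$. So $M_t(y)\subseteq M_{t/(n-1)}(x)$ for all $y\in\setC_\Psi$ and $t>0$.
\end{proof}

For the lower bounds we generalise Example~\ref{ex:intro}. Let $n\ge3$. An \emph{SR}-matrix is determined by its entries below the diagonal, and we take these to be $1$ unless stated otherwise.
\begin{itemize}
\item For nonempty $F\subseteq[n-1]$, the matrix $A_F$ has $4$ in position $(i+1,i)$ for each $i\in F$.
\item The matrix $U$ has $4$ in all positions $(i+1,i)$, and $1/2$ in position $(n,1)$.
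\item The matrix $V$ has $8$ in position $(n,1)$.
\end{itemize}
Up to a scalar multiple, a weight vector $x$ is described by the coordinates $p_i=\log(x_{i+1}/x_i)$, $i\in[n-1]$.

\begin{lemma}
\label{lem:simplex}
Let $\Psi$ consist of $U$, $V$ and any matrices of the form $A_F$. Then $\hmu(\Psi)=4$, and $x\in\setC_\Psi$ if and only if $p\ge0$ and $\sum_ip_i=1$. On $\setC_\Psi$, the margins of $U$ and $V$ are zero, and the margin of $A_F$ is $\min_{i\in F}p_i$.
\end{lemma}
\begin{proof}
For any \emph{SR}-matrix $A$,
$$\log e_A(x)=\max_{i>j}\big|\log a_{ij}-(p_j+\dots+p_{i-1})\big|.$$
Put $\sigma=\sum_ip_i$. Then $\log e_U(x)\ge1+\sigma$, $\log e_V(x)\ge3-\sigma$, and $\log e_U(x)\ge2-p_i$ for all $i$. So $\max_kf_k(x)\ge2$, and equality forces $\sigma=1$ and $p\ge0$.

Conversely, suppose that $\sigma=1$ and $p\ge0$. In the displayed maximum, an entry $1$ contributes at most $1$. An entry $4$ in position $(i+1,i)$ contributes $2-p_i\in[1,2]$. The $(n,1)$ entries of $U$ and $V$ contribute $2$. All the assertions follow.
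\end{proof}

The constant $\ee$ comes from the following covering estimate.

\begin{lemma}
\label{lem:cover}
Let $N\ge1$ and $F_b=\{2b+1,\dots,3b\}$ for $b\in[N]$. Let $v_1,\dots,v_{3N}\ge0$. Suppose that for every $a\in[N]$ there is $b\in\{a,\dots,N\}$ such that $v_i\ge1/a$ for all $i\in F_b$. Then
$$\sum_iv_i\ge\ee\ln(N+1)-4.$$
\end{lemma}
\begin{proof}
Put $b_0=0$. As long as $b_{j-1}<N$, let $b_j$ be an index supplied by the hypothesis for $a=b_{j-1}+1$. This gives $0=b_0<b_1<\dots<b_J=N$. The ratios $\rho_j=(b_j+1)/(b_{j-1}+1)$ exceed $1$ and have product $N+1$. The sets
$$G_j=\{i\in F_{b_j}\mid i>3b_{j-1}\}$$
are pairwise disjoint, and $v_i\ge1/(b_{j-1}+1)$ on $G_j$.

If $2b_j\le3b_{j-1}$, then $|G_j|=3(b_j-b_{j-1})$, and
$$\sum_{i\in G_j}v_i\ge3(\rho_j-1)\ge\ee\ln\rho_j.$$
If $2b_j>3b_{j-1}$, then $|G_j|=b_j$. Since $\rho\ge\ee\ln\rho$ for all $\rho>0$, we get
$$\sum_{i\in G_j}v_i\ge\rho_j-\frac1{b_{j-1}+1}\ge\ee\ln\rho_j-\frac1{b_{j-1}+1}.$$
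The index $j=1$ is of the second kind, and the term subtracted for it is $1$. Along the remaining indices of the second kind, $b_{j-1}$ is at least $1$ and grows each time by a factor greater than $3/2$. The subtracted terms therefore total at most $1+\sum_{i\ge0}(2/3)^i=4$. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge3$. In each case below there are a family of $n\times n$ \emph{SR}-matrices with entries in $\{1/8,1/4,1/2,1,2,4,8\}$ and $d$ additive importance functions such that any $x\in\setC_\Psi$ that is $\gamma$-global for all of them forces the stated bound.
\begin{itemize}
\item[(i)] If $1\le d\le n$, then $\gamma>d\big(\ee\ln(n/d)-7\big)$. For $d=1$, the importance function can be taken to be cardinality.
\item[(ii)] If $d\ge n-1$, then $\gamma\ge n-1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $N=\lfloor(n-1)/(3d)\rfloor$, so that $N+1\ge n/(3d)$. If $N=0$, the claimed bound is negative, so assume that $N\ge1$. For $q\in[d]$ and $b\in[N]$, let $F_{q,b}=F_b+3N(q-1)\subseteq[n-1]$. Let $\Psi$ consist of $U$, $V$ and $2^{b-1}$ copies of $A_{F_{q,b}}$ for every pair $(q,b)$. Let $\nu_q(K)$ count the members of $K$ whose first index is $q$. When $d=1$, this agrees with cardinality on all the sets $M_t(y)$, because $U$ and $V$ have margin zero.

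Let $x\in\setC_\Psi$, with coordinates $p$, be $\gamma$-global for every $\nu_q$. Fix $q\in[d]$ and $a\in[N]$. Let $y$ have coordinates $1/a$ on $F_{q,a}$ and $0$ elsewhere. By Lemma~\ref{lem:simplex}, $y\in\setC_\Psi$ and $\nu_q(M_{1/a}(y))\ge2^{a-1}$. Hence $\nu_q(M_{1/(a\gamma)}(x))\ge2^{a-1}$. Only $2^{a-1}-1$ criteria have indices $(q,b)$ with $b<a$. So there is some $b\ge a$ with $\gamma p_i\ge1/a$ for all $i\in F_{q,b}$.

Lemma~\ref{lem:cover} thus applies to $\gamma p$ on each of $d$ disjoint blocks of $3N$ coordinates. It gives
$$\gamma=\sum_i\gamma p_i\ge d\big(\ee\ln(N+1)-4\big)\ge d\left(\ee\ln\frac nd-\ee\ln3-4\right),$$
and $\ee\ln3<3$.

(ii) Take $U$, $V$ and $A_{\{1\}},\dots,A_{\{n-1\}}$. For $q\le n-1$, let $\nu_q$ give weight $1$ to $A_{\{q\}}$ and weight $0$ to all other criteria. Each $A_{\{q\}}$ has margin $1$ at some point of $\setC_\Psi$. Hence $p_q\ge1/\gamma$ for all $q\le n-1$, and so $\gamma\ge n-1$.
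\end{proof}

The best factor for \emph{SR}-matrices therefore differs from $\ee\,d\ln(n/d)$ by at most $7d$ when $d\le n$, and it equals $n-1$ when $d\ge n-1$.

\section{Min-max Optimality for Subfamilies of Criteria}
\label{sec:robust}

So far we have compared $x$ with the other min-max solutions of the same family. We now compare it with the min-max solutions of the subfamilies $\Psi_K=(A_k)_{k\in K}$. Here reciprocity is essential. Let
$$h(x,y)=\max_{i,j}\log\frac{x_jy_i}{x_iy_j}$$
be Hilbert's projective distance. If $A_k$ is an \emph{SR}-matrix, then $f_k\ge0$ and
\begin{equation}
\label{eq:triangle}
f_k(x)\le f_k(y)+h(x,y),\qquad h(x,y)\le f_k(x)+f_k(y).
\end{equation}
The first inequality is immediate from~\eqref{eq:err}. The second follows from the identity $x_jy_i/(x_iy_j)=(a_{ij}x_j/x_i)(a_{ji}y_i/y_j)$.

\begin{theorem}
\label{thm:robust}
Let $\Psi$ consist of \emph{SR}-matrices, and let $z$ be an integer with $0\le z<m/2$. Put $L=\min\{n,z+1\}$ and $\kappa=3-2/L$. There is a Pareto optimal $x$ such that
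\begin{equation}
\label{eq:robust}
\max_{k\in K}e_{A_k}(x)\le\hmu(\Psi_K)^{\kappa}\quad\text{for every }K\subseteq[m]\text{ with }|K|\ge m-z.
\end{equation}
\end{theorem}
\begin{proof}
Call $K$ \emph{large} if $|K|\ge m-z$. For each large $K$, put $\tau(K)=\log\hmu(\Psi_K)\ge0$ and choose $y^K\in\setC_{\Psi_K}$. Any two large sets $K,K'$ share a criterion. By~\eqref{eq:triangle}, it follows that $h(y^{K'},y^K)\le\tau(K)+\tau(K')$, and hence that
\begin{equation}
\label{eq:cross}
f_k(y^{K'})\le2\tau(K)+\tau(K')\quad\text{for all }k\in K.
\end{equation}

Let $K_0$ minimise $\tau$ among all large sets. For each $k$, let $K(k)$ minimise $\tau$ among the large sets containing $k$, taking $K(k)=K_0$ when $k\in K_0$. At most $z$ criteria lie outside $K_0$, so at most $z+1$ distinct sets are chosen. Condition~\eqref{eq:robust} is equivalent to $f_k(x)\le\kappa\,\tau(K(k))$ for all $k$. By Lemmas~\ref{lem:cycle} and~\ref{lem:pareto}, it suffices to verify~\eqref{eq:cycle} for $t_k=\kappa\,\tau(K(k))$.

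Let $\Gamma$ be a labelled cycle of length $\ell$. Let $K_1,\dots,K_s$ be the distinct sets among $K(k_1),\dots,K(k_\ell)$, so that $s\le L$. Let $\lambda_a$ be the fraction of positions $j$ with $K(k_j)=K_a$. Put
$$\tau_a=\tau(K_a),\qquad\bar\tau=\sum_a\lambda_a\tau_a,\qquad\eta=\frac{w(\Gamma)}{\ell}-2\bar\tau.$$
We must show that $\eta\le(1-2/L)\bar\tau$. For each $b\in[s]$, Lemma~\ref{lem:cycle} and~\eqref{eq:cross} give
$$\frac{w(\Gamma)}\ell\le\frac1\ell\sum_jf_{k_j}(y^{K_b})
\le\lambda_b\tau_b+\sum_{a\ne b}\lambda_a(2\tau_a+\tau_b)=2\bar\tau+(1-2\lambda_b)\tau_b.$$
Thus $\eta\le(1-2\lambda_b)\tau_b$ for all $b$. If $L=1$, this is the required inequality. If $L\ge2$ and $\eta\le0$, there is nothing to prove. If $\eta>0$, then all the numbers $1-2\lambda_b$ are positive, and Jensen's inequality yields
$$\bar\tau\ge\eta\sum_b\frac{\lambda_b}{1-2\lambda_b}\ge\frac{\eta}{\sum_b\lambda_b(1-2\lambda_b)}.$$
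Since $\sum_b\lambda_b^2\ge1/s\ge1/L$, we obtain $\eta\le(1-2\sum_b\lambda_b^2)\bar\tau\le(1-2/L)\bar\tau$.
\end{proof}

For $z=0$ we have $\kappa=1$, and we recover \cite[Corollary 5.2]{BMS}. We next show that neither the exponent nor the range of $z$ can be improved, even if Pareto optimality is dropped.

\begin{theorem}
\label{thm:robustlower}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If $1\le z<m/2$, there is a family of $m$ \emph{SR}-matrices of order $n$ for which no $x$ satisfies~\eqref{eq:robust} with an exponent smaller than $3-2/\min\{n,z+1\}$.
\item[(ii)] If $m/2\le z<m$, there is such a family for which no $x$ satisfies~\eqref{eq:robust} with any exponent.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $L\ge2$ and $\kappa$ be as in Theorem~\ref{thm:robust}. We first construct matrices of order $L$, indexed by the residues modulo $L$. Write $\langle i\rangle\in\{0,\dots,L-1\}$ for the representative of $i$. Define vectors $y^1,\dots,y^L$ and a matrix $R$ with unit diagonal by
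$$\log y^l_i=\frac2L\langle i-l-1\rangle,\qquad\log R_{ij}=\frac2L\langle i-j\rangle-1\quad(i\ne j).$$
Since $\langle i-j\rangle+\langle j-i\rangle=L$ for $i\ne j$, the matrix $R$ is an \emph{SR}-matrix. For $i\ne j$, the number $\log(y^l_i/y^l_j)$ equals $\frac2L\langle i-j\rangle$ or $\frac2L\langle i-j\rangle-2$. Hence $e_R(y^l)=2$ for every $l$.

Form $W_l$ from the matrix $(y^l_i/y^l_j)$ by doubling the entry $(l,l+1)$ and halving the entry $(l+1,l)$. Then $W_l$ is an \emph{SR}-matrix, $e_{W_l}(y^l)=2$, and
$$\log(W_l)_{l,l+1}=\frac{2(L-1)}L+1=\kappa.$$
Let $\Psi$ consist of $m-z-1$ copies of $R$ and $z+1$ matrices taken from $W_1,\dots,W_L$, with each $W_l$ used at least once. For any $x$,
$$\prod_{l=1}^Le_{W_l}(x)\ge\prod_{l=1}^L2^{\kappa}\frac{x_{l+1}}{x_l}=2^{\kappa L},$$
so $e_{W_l}(x)\ge2^\kappa$ for some $l$. Let $K$ consist of one copy of this $W_l$ and all the copies of $R$. Then $|K|=m-z$, and the vector $y^l$ shows that $1\le\hmu(\Psi_K)\le2$. So~\eqref{eq:robust} fails for every exponent below $\kappa$.

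If $n>L$, choose a surjection $\pi$ from $[n]$ onto the residues. Replace each matrix $A$ by $(a_{\pi(i)\pi(j)})$ and each $y^l$ by $(y^l_{\pi(i)})$. The errors at $y^l$ are unchanged. The product bound still holds, as we see by taking one alternative from each fibre of $\pi$.

(ii) Take $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ copies, respectively, of two different matrices of the form $(y_i/y_j)$. Each group has at least $m-z$ members and generalised spectral radius $1$. Then~\eqref{eq:robust} would force $(x_i/x_j)$ to equal both matrices.
\end{proof}

\section{Selecting a Pareto Optimal Point in the AHP}
\label{sec:select}

Because Theorem~\ref{thm:main} allows arbitrary tolerances, our two guarantees can be met by the same vector.

\begin{corollary}
\label{cor:both}
Under the hypotheses of Theorem~\ref{thm:robust}, put
$$r_k=\min\{\hmu(\Psi_K)^\kappa\mid k\in K,\ |K|\ge m-z\}.$$
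For any importance function $\nu$, some Pareto optimal vector satisfies~\eqref{eq:robust} and is $(\ee\ln n+\ee+1)$-global for $\nu$ in $\setC_r$.
\end{corollary}
\begin{proof}
The set $\setC_r$ consists exactly of the vectors satisfying~\eqref{eq:robust}. It is nonempty by Theorem~\ref{thm:robust}, so Theorem~\ref{thm:main} applies.
\end{proof}

Theorem~\ref{thm:main} likewise applies to the weighted min-max problem of~\cite{KS,Kr26}. For positive weights $\omega_k$, take $r_k=\mu(\bigoplus_l\omega_lA_l)/\omega_k$.

We now compare our guarantee with two existing ways of choosing a Pareto optimal point of $\setC_\Psi$. The lexicographic max-ordering solution~\cite{Kr24} minimises the largest error, then the second largest, and so on. The construction in~\cite{BMS} minimises a weighted sum of the errors over $\setC_\Psi$. We use equal weights for it, since~\eqref{eq:order} treats the criteria equally.

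\begin{proposition}
\label{pro:rules}
For each $n\ge3$ there is a family of $n+3$ \emph{SR}-matrices of order $n$ such that:
\begin{itemize}
\item[(i)] the lexicographic max-ordering solution satisfies~\eqref{eq:order} only if $\gamma\ge n-1$;
\item[(ii)] the minimiser of $\sum_ke_{A_k}$ over $\setC_\Psi$ satisfies~\eqref{eq:order} for no $\gamma>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $U$, $V$, three copies of $A_{\{1\}}$, and one copy of each of $A_{\{2\}},\dots,A_{\{n-1\}}$. We use Lemma~\ref{lem:simplex}.

(i) On $\setC_\Psi$, the two largest errors equal $4$, and the third largest is $4\cdot2^{-\min_ip_i}$. So the solution has $p_i=1/(n-1)$ for all $i$, and its largest margin is $1/(n-1)$. The point $p=(1,0,\dots,0)$ has largest margin $1$.

(ii) On $\setC_\Psi$, the sum equals $8+4\big(3\cdot2^{-p_1}+\sum_{i\ge2}2^{-p_i}\big)$. Since $3\cdot2^{-p_1}\ge3/2>2^{-p_i}$, moving mass from $p_i$ to $p_1$ decreases it. The minimiser is therefore $p=(1,0,\dots,0)$, which has only three positive margins. The solution in (i) has $n+1\ge4$ positive margins, so~\eqref{eq:order} fails for $j=4$.
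\end{proof}

\begin{example}[Example~\ref{ex:intro} Revisited]
On $\setC_\Psi$, the margins are $(p_1,p_2,p_3,0,0)$ with $p_1+p_2+p_3=1$. For $j=1,2,3$, the best possible value of the $j$th largest margin is $1/j$. So~\eqref{eq:order} requires $\gamma\ge1+\frac12+\frac13=\frac{11}6$. This value is attained by $p=(6,3,2)/11$, that is, by
$$x=\big(1,\ 2^{6/11},\ 2^{9/11},\ 2\big).$$
The lexicographic max-ordering solution $(1,2^{1/3},2^{2/3},2)$ needs $\gamma=3$, and no factor suffices for $(1,2,2,2)$.
\end{example}

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have strengthened the theorem of~\cite{BMS} that min-max optimality and Pareto optimality can be achieved together. The same vector can also be made approximately globally optimal within the min-max set, with a factor $\ee\ln n+O(1)$ that is best possible up to the additive constant (Theorems~\ref{thm:main} and~\ref{thm:lower}). This holds for every finite family of nonzero nonnegative matrices that has a Pareto optimal vector at all. For \emph{SR}-matrices, we have also found the exact exponent needed to remain near min-max optimality when some criteria are discarded (Theorems~\ref{thm:robust} and~\ref{thm:robustlower}).

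Both existence proofs optimise over subsets of the criteria, and we do not claim algorithms that are polynomial in $m$. It would be useful to know which factors can be attained in polynomial time. We also do not know whether the difference between the optimal factor in~\eqref{eq:order} and $\ee\ln n$ has a limit as $n\to\infty$.

\begin{thebibliography}{00}

\bibitem{BMS} B. Benek Gursoy, O. Mason, S. Sergeev, The analytic hierarchy process, max algebra and multi-objective optimisation, Linear Algebra Appl. 438 (2013) 2911--2928. Statements are numbered as in arXiv:1207.6572.

\bibitem{But} P. Butkovi\v{c}, Max-linear Systems: Theory and Algorithms, Springer, London (2010).

\bibitem{CG} S. Cho, A. Goel, Pricing for fairness: distributed resource allocation for multiple objectives, Proc. 38th ACM Symposium on Theory of Computing (2006).

\bibitem{ED1} L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices, Linear Algebra Appl. 385 (2004) 47--62.

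\bibitem{ED2} L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices, II, Linear Algebra Appl. 432 (2010) 927--935.

\bibitem{GM} A. Goel, A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006) 301--323.

\bibitem{HS} D. Hershkowitz, H. Schneider, One-sided simultaneous inequalities and sandwich theorems for diagonal similarity and diagonal equivalence of nonnegative matrices, Electron. J. Linear Algebra 10 (2003) 81--101.

\bibitem{HSab} D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016) 1--40.

\bibitem{Kr20} N. Krivulin, Using tropical optimization techniques in bi-criteria decision problems, Comput. Manag. Sci. 17 (2020) 79--104, arXiv:1810.08662.

\bibitem{Kr24} N. Krivulin, Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation, Internat. J. Approx. Reason. 169 (2024) 109168.

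\bibitem{Kr26} N. Krivulin, Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons, arXiv:2601.17999 (2026).

\bibitem{KS} N. Krivulin, S. Sergeev, Tropical implementation of the Analytical Hierarchy Process decision method, Fuzzy Sets and Systems 377 (2019) 31--51.

\bibitem{KK} A. Kumar, J. Kleinberg, Fairness measures for resource allocation, SIAM J. Comput. 36 (2006) 657--680.

\bibitem{Saaty} T. L. Saaty, A scaling method for priorities in hierarchical structures, J. Math. Psychol. 15 (1977) 234--281.

\end{thebibliography}
\end{document}
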